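\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pk}{\pi^{\otimes k}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[How many product measures for the Hopfield model?]
{Beyond the Breakdown of Propagation of Chaos:\\
How many Product Measures\\ does the Hopfield Model need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the marginal of $k$ spins in the Hopfield model with $N$ sites and
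$M=o(N)$ patterns. We ask how far increasing propagation of chaos can be extended
if the uniform measure may be replaced by any disorder-dependent mixture of $K$
product measures. For $0<\beta<1$ and $k\gg N/\sqrt M$ we give an explicit $I_N$,
of order $k\sqrt{M\min(k,M)}/N$, such that the total variation distance tends to
one whenever $\log K\le(1-\delta)I_N$. This is sharp, including the constant, if
in addition $k\ge M$ or $k\gg (M\log N)^2/N$. In particular, for $M\to\infty$ the
whole Gibbs measure needs $(1-\beta)^{-(1+o(1))M/2}$ product measures. For
$k\sim cN/\sqrt M$ and $1\ll M\ll N^{2/3}$ we compute the limiting distance, and
find that $e^{o(\sqrt M)}$ product measures do no better than one. At $\beta=1$
and for $k\ge\sqrt{MN}$, the number needed is $(k/\sqrt{MN})^{M/2}e^{O(M)}$.
All statements are in probability with respect to the patterns.
\end{abstract}

\subjclass[2020]{Primary: 82B44. Secondary: 82B20, 60F05, 94A17}
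\keywords{Hopfield model, propagation of chaos, mixtures of product measures,
total variation distance, common information}

\maketitle

\section{Introduction}

A sequence of Gibbs measures is chaotic if any fixed number of spins become
independent as the system size $N$ grows. Ben Arous and Zeitouni \cite{BAZ} showed
that in many mean-field models the number $k$ of observed spins may grow with $N$.
In the Curie--Weiss model this \emph{increasing} propagation of chaos stops at
$k\asymp N$ for $\beta<1$ \cite{JKLM}, and at $k\asymp\sqrt N$ for $\beta=1$
\cite{Lo,GLS}.

L\"owe \cite{Lo} took up the question for the Hopfield model \cite{PF,Ho} with $M$
patterns. For $\beta<1$ he obtains chaos if $kM/N\to0$. He obtains maximal distance
from the uniform measure if $k/N\to\rho\in(0,1)$ and $1\ll M\ll\sqrt N$, and asks
whether the upper bound on $M$ can be relaxed. For $\beta=1$ and fixed $M$ he finds
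the threshold $k\asymp\sqrt N$. More recently, Genovese, Mikulincer and Piana
\cite{GMP} proved chaos for $k=o(\sqrt N)$ at high temperature when $M$ is
proportional to $N$.

These results compare the marginal with a single product measure. The proofs in
\cite{Lo}, however, start from the fact that the marginal is a mixture of a
continuum of product measures. This suggests a way to improve the results: keep $K$
product measures instead of one. In the Curie--Weiss model at low temperature, for
instance, $K=2$ restores the approximation for all $k=o(N)$ \cite{BAZ}. Our goal is
to find out how much can be gained in this way for the Hopfield model, when the
components and their weights may depend on the patterns arbitrarily.

At high temperature, and for $M\to\infty$, a bounded number of components does not
move the breakdown. We prove a lower bound on $K$ for all $k\gg N/\sqrt M$ and all
$M=o(N)$. Its exponent is exact for $k\ge M$, and for all these $k$ if
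$M\le (N/\log N)^{4/5}$. For $M\le k\ll N$ the exponent is a multiple of L\"owe's
quantity $kM/N$, and it is attained by sampling from the Hubbard--Stratonovich
mixture. At $k=M$ the exponent changes its form, and below this point we need a
different decomposition to attain it. We also treat the critical temperature, up to
a factor $e^{O(M)}$.

Decompositions of mean-field Gibbs measures into few approximate product measures
were constructed by Eldan and Gross \cite{EG}, Austin \cite{Au1,Au2} and Eldan
\cite{El}. There the error is measured by a transportation distance or by
covariances, which is much weaker than total variation. On the side of lower bounds,
the dual total correlation bounds $\log K$ for exact representations
\cite[Proposition 8.1]{Au2}. Jain, Koehler and Risteski \cite{JKR} used the error of
the naive mean-field approximation in a spin glass to limit decompositions obtained
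by conditioning. Our lower bound also comes from a gap of this kind. For independent
copies of a fixed pair of random variables, the growth rate of the number of
components is Wyner's common information \cite{Wy}; see \cite{YT} for a strong
converse. We are not aware of earlier results on the number of components needed for
the Hopfield model in total variation.

\subsection{The Model}
Let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{-1,+1\}^M$, with joint law
$\P_\xi$. Throughout, $1\le M=M(N)=o(N)$ and $1\le k=k(N)\le N$. The Gibbs measure
at inverse temperature $\beta$ is
\[
\mu_N(\sigma)=\frac1{Z_N}\exp\Big(\frac\beta{2N}\Big|\sum_{i=1}^N\sigma_i\xi_i\Big|^2\Big),
\qquad \sigma\in\{-1,+1\}^N .
\]
We write $\mu_N^{(k)}$ for the law of the first $k$ spins and $\pk$ for the uniform
measure on $\{-1,+1\}^k$. For a probability measure $\nu$ on $\{-1,+1\}^k$ put
\[
d_K(\nu)=\inf \TV\Big(\nu,\sum_{l=1}^Kp_lP_l\Big),
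\qquad K_\varepsilon(\nu)=\min\{K: d_K(\nu)\le\varepsilon\}.
\]
The infimum is over all probability vectors $(p_l)$ and all product measures $P_l$.
The factors of $P_l$ need not be identical and may be degenerate.

\subsection{Statement of the results}
For $\beta\in(0,1)$ let $\chi=\beta/(1-\beta)$ and
\[
I_N=\begin{cases}
\dfrac M2\log\Big(1+\chi\dfrac kN\Big),& k\ge M,\\[3mm]
\dfrac{\chi k}{2N}\big(2\sqrt{kM}-k\big),& k<M.
\end{cases}
\]
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and $\delta\in(0,1)$. Let $M=o(N)$ and $k\sqrt M/N\to\infty$.
If $K=K(N)$ satisfies $\log K\le(1-\delta)I_N$, then
\[
d_K\big(\mu_N^{(k)}\big)\longrightarrow1\qquad\text{in $\P_\xi$-probability.}
\]
\end{theorem}

The case $K=1$ removes the condition $M=o(\sqrt N)$ from \cite[Theorem 1.2]{Lo}.
The next theorem gives the matching upper bound.

\begin{theorem}\label{thm:upper}
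Fix $\beta\in(0,1)$ and $\delta>0$. Let $M=o(N)$ and $k\sqrt M/N\to\infty$, and
assume that
\begin{equation}\label{eq:extra}
k\ge M\qquad\text{or}\qquad \frac{kN}{(M\log N)^2}\longrightarrow\infty .
\end{equation}
If $\log K\ge(1+\delta)I_N$, then $d_K(\mu_N^{(k)})\to0$ in $\P_\xi$-probability.
Consequently, for every $\varepsilon\in(0,1)$,
\[
\frac{\log K_\varepsilon\big(\mu_N^{(k)}\big)}{I_N}\longrightarrow1
\qquad\text{in $\P_\xi$-probability.}
\]
\end{theorem}

For $k=N$ and $M\to\infty$ this reads
$K_\varepsilon(\mu_N)=(1-\beta)^{-(1+o(1))M/2}$.

\begin{remark}
If $M\le(N/\log N)^{4/5}$, then \eqref{eq:extra} follows from
$k\sqrt M/N\to\infty$. Without \eqref{eq:extra} we only prove the upper bound with
$\chi kM/(2N)$ in place of $I_N$ (Corollary~\ref{cor:HS}). We leave open whether
Theorem~\ref{thm:lower} is sharp there.
\end{remark}

If $k\sqrt M/N\to0$, one of our auxiliary estimates, Corollary~\ref{cor:cavity}(a),
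shows that $K=1$ suffices. The passage from one component to exponentially many is
abrupt. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:window}
Fix $\beta\in(0,1)$. Let $M\to\infty$ with $M=o(N^{2/3})$, and suppose that
$k\sqrt M/N\to c\in(0,\infty)$ and $(\log K)/\sqrt M\to s\in[0,\infty)$. Then
\[
d_K\big(\mu_N^{(k)}\big)\longrightarrow
2\Phi\Big(\frac{(\chi c-2s)_+}{2\sqrt2}\Big)-1
\qquad\text{in $\P_\xi$-probability.}
\]
For $s=0$ this is also the limit of $\TV(\mu_N^{(k)},\pk)$.
\end{theorem}

Finally, at the critical temperature we allow both fixed and growing $M$.

\begin{theorem}\label{thm:crit}
Let $\beta=1$, $M=o(N)$ and $\sqrt{MN}\le k\le N$. For all
$\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ such that, for large
$N$ and with $\P_\xi$-probability at least $1-\delta$,
\[
\Big|\log K_\varepsilon\big(\mu_N^{(k)}\big)-\frac M2\log\frac k{\sqrt{MN}}\Big|\le CM .
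\]
\end{theorem}

For fixed $M$, the number of components is thus of order $(k/\sqrt N)^{M/2}$. In
particular, no bounded number of them extends the range of \cite{Lo} to
$k\gg\sqrt N$.

\subsection{Outline of the proofs}\

\medskip
\noindent\textit{Step 1: Useful components are strongly biased.}
If $B\preceq\Id$ has zero diagonal, then $\frac12\sigma^\top B\sigma$ has mean at
most $\frac12|m|^2$ under a product measure with mean vector $m$. We find such a $B$
for which this statistic is almost as large as an explicit number $D_N$ under
$\mu_N^{(k)}$. Components with $\frac12|m|^2$ noticeably below $D_N$ are then
useless.

\medskip
\noindent\textit{Step 2: Biased components cover little.}
Every other component is concentrated on a half-space of uniform measure about
$e^{-D_N}$. The density of $\mu_N^{(k)}$ is typically about $e^{D_N-I_N}$. Hence
about $e^{I_N}$ half-spaces are needed.

\medskip
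\noindent\textit{Step 3: Matching mixtures.}
For $k\ge M$ we sample the components from the Hubbard--Stratonovich mixture. For
$k<M$ we want to remove an isotropic Gaussian part from the random fields, since
spins with $|\sigma|^2=k$ do not feel it. The mixing measure is not Gaussian,
however. We make it approximately so by conditioning on noisy observations at $O(M)$
random sites.

\medskip
\noindent\textit{Step 4: The window and the critical temperature.}
Theorem~\ref{thm:window} follows by adding a central limit theorem to these
arguments. At $\beta=1$ a comparison of volumes in $\R^M$ suffices.

\section{Preliminaries}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and
Frobenius norms. Constants $C$ do not depend on $N$ and may change from line to
line, and $N$ is always large. Put
\[
\alpha=\frac MN,\qquad \kappa=\frac kN,\qquad \theta=\frac{k\sqrt M}N,\qquad
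r=\min(k,M).
\]
Note that $k\alpha=\kappa M\le r$. Let $a_j=\xi_j/\sqrt N$, so that
$|a_j|^2=\alpha$. Let $A$ be the $k\times M$ matrix with rows $a_1,\dots,a_k$, and
let $\Sigma_n=\sum_{j>n}a_ja_j^\top$.

If $X$ is an $n\times d$ matrix of independent uniform signs and $u\ge0$, then by
\cite[Theorem 4.6.1]{Ve}, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:cov}
\|X^\top X-n\,\Id\|\le C\big(\sqrt{n(d+u)}+d+u\big).
\end{equation}
We also use the bounds $x^2/2-x^4/12\le\log\cosh x\le x^2/2$.

\subsection{Mixture representation}
For $y\in\R^k$ let $P_y(\sigma)=\prod_{i\le k}e^{\sigma_iy_i}/(2\cosh y_i)$, so that
$P_0=\pk$. For $0\le n\le N$ and $z\in\R^M$ define
\[
V_n(z)=\frac{|z|^2}{2\beta}-\sum_{j>n}\log\cosh(a_j\cdot z),\qquad
\mathcal Z_n=\int e^{-V_n(z)}dz,\qquad Q_n(dz)=\frac{e^{-V_n(z)}}{\mathcal Z_n}dz,
\]
and let $Q=Q_0$. By Gaussian integration, $\mu_N$ is the spin marginal of the
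probability measure proportional to
$\exp(-|z|^2/(2\beta)+\sum_{j\le N}\sigma_ja_j\cdot z)\,dz$. Under this measure $z$
has law $Q$, and given $z$ the first $k$ spins have law $P_{Az}$. This is the
Hubbard--Stratonovich mixture of \cite[Lemma 2.1]{Lo}, rescaled by $\sqrt N$.

From now on $\sigma=(\sigma_1,\dots,\sigma_k)$. Unless stated otherwise, $\P$, $o_P$,
$O_P$ and ``with high probability'' refer to the joint law of $\xi$, $z$, $\sigma$
and any auxiliary variables. If an event has $\P$-probability tending to zero, then
its conditional probability given $\xi$ tends to zero in $\P_\xi$-probability.

The function $F_n(h)=\log\int e^{h\cdot z}Q_n(dz)$ is even and convex, vanishes at
$0$, and does not depend on $a_1,\dots,a_n$. The marginal $\mu_N^{(n)}$ is
proportional to $\exp F_n(\sum_{i\le n}\sigma_ia_i)$. In particular,
\begin{equation}\label{eq:L}
L(\sigma):=\frac{\mu_N^{(k)}(\sigma)}{\pk(\sigma)}
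=\frac{e^{F_k(A^\top\sigma)}}{\E_{\pk}e^{F_k(A^\top\sigma)}}
=\frac{\mathcal Z_k}{\mathcal Z_0}\,e^{F_k(A^\top\sigma)} .
\end{equation}

\subsection{Total variation bounds for finite mixtures}
The upper bounds use the soft covering lemma of information theory \cite{Wy,HV,Cu}.
We include its short proof.

\begin{lemma}\label{lem:cover}
Let $(y,\sigma)$ be a random pair such that $\sigma$ has conditional law $P_y$, and
let $\nu$ be the law of $\sigma$. Let $\varrho$ be a strictly positive probability
measure on $\{-1,+1\}^k$. If $t\in\R$, $u>0$ and $K\ge e^{t+3u}$, then
\[
d_K(\nu)\le\P\Big(\log\frac{P_y(\sigma)}{\varrho(\sigma)}>t\Big)+2e^{-u}.
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_K$ be independent copies of $y$. We bound the expected distance
between $K^{-1}\sum_lP_{y_l}$ and its mean $\nu$. Split $P_y=P_y'+P_y''$, where
$P_y'=P_y\mathbf 1\{P_y\le e^{t+u}\nu\}$. For each configuration $x$, the variance of
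$K^{-1}\sum_lP'_{y_l}(x)$ is at most $e^{t+u}\nu(x)^2/K\le e^{-2u}\nu(x)^2$. So the
first part contributes at most $e^{-u}$. The second part contributes at most its
expected mass $\P(P_y(\sigma)>e^{t+u}\nu(\sigma))$. It remains to use
\begin{equation}\label{eq:change}
\nu\big(\{x:\varrho(x)>e^u\nu(x)\}\big)\le e^{-u},
\end{equation}
which follows by summing $\nu(x)<e^{-u}\varrho(x)$ over this set.
\end{proof}

Since $0\le(\log\cosh)''\le1$, we have for all $y,\tilde y\in\R^k$
\begin{equation}\label{eq:llr}
\E_{P_y}\log\frac{P_y}{P_{\tilde y}}\le\frac12|y-\tilde y|^2,\qquad
\Var_{P_y}\log\frac{P_y}{P_{\tilde y}}\le|y-\tilde y|^2 .
\end{equation}

For the lower bounds, let $\mathcal P_R$ be the set of product measures whose mean
vector has norm at most $R$.

\begin{lemma}\label{lem:converse}
Let $\nu$ be a probability measure on $\{-1,+1\}^k$ and $L=\nu/\pk$. For every set
$S$, every $\ell\in\R$ and $0<u<R$,
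\[
d_K(\nu)\ge\nu(S)-\sup_{P\in\mathcal P_R}P(S)-\nu(\log L>\ell)
-Ke^{\ell-(R-u)^2/2}-e^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
Consider a mixture of $K$ product measures. To each component $P\notin\mathcal P_R$,
with mean $m$, attach the half-space $H=\{\sigma: m\cdot\sigma/|m|\ge R-u\}$.
Hoeffding's inequality gives $P(H^c)\le e^{-u^2/2}$ and $\pk(H)\le e^{-(R-u)^2/2}$.
Let $U$ be the union of these half-spaces. Every component, and hence the mixture,
gives $S\setminus U$ mass at most $\sup_{P\in\mathcal P_R}P(S)+e^{-u^2/2}$. On the
other hand, $\nu(U)\le\nu(\log L>\ell)+e^\ell\pk(U)$.
\end{proof}

We will take for $S$ a level set of $W_B(\sigma)=\frac12\sigma^\top B\sigma$, where
$B$ is symmetric with zero diagonal. If $P$ is a product measure with mean $m$,
expanding around $m$ gives
\begin{equation}\label{eq:Wprod}
\E_PW_B=\tfrac12m^\top Bm,\qquad \Var_PW_B\le|Bm|^2+\tfrac12\|B\|_F^2 .
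\end{equation}

\subsection{The mixing measure at high temperature}
In this subsection $\beta\in(0,1)$. For a probability density proportional to
$e^{-V}$, with $\nabla^2V$ bounded and $\nabla^2V\succeq b^{-1}\Id$ for some $b>0$,
we have
\begin{equation}\label{eq:BL}
\Var f\le b\,\E|\nabla f|^2,\qquad
(\E\nabla^2V)^{-1}\preceq\operatorname{Cov}(z)\preceq b\,\Id .
\end{equation}
The upper bounds are the Brascamp--Lieb inequality \cite{BL}. The lower bound is the
Cram\'er--Rao inequality. It follows from Cauchy--Schwarz and the identities
$\E[(z-\E z)\nabla V^\top]=\Id$ and $\E[\nabla V\nabla V^\top]=\E\nabla^2V$.

\begin{lemma}\label{lem:Q}
Let $M\to\infty$. For a suitable $C$, the event
$\mathcal E=\{\|\Sigma_0-\Id\|\le C\sqrt\alpha\}$ has probability tending to one.
There is a deterministic $\chi_+=\chi+O(\sqrt\alpha)$ such that on $\mathcal E$
\begin{equation}\label{eq:convex}
\nabla^2V_0\succeq\beta^{-1}\Id-\Sigma_0\succeq\chi_+^{-1}\Id,\qquad
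F_0(h)\le\tfrac12\chi_+|h|^2,\qquad \E_Q|Az|^2\le\chi_+k\alpha .
\end{equation}
Moreover,
\begin{equation}\label{eq:field}
|Az|^2\le\chi_+k\alpha+O_P\big(k\alpha/\sqrt r\big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:cov} with $u=M$, and the Hessian bound follows from
$\beta^{-1}-1=\chi^{-1}$. The matrix $\nabla^2F_0(h)$ is the covariance of the tilt
of $Q$ by $e^{h\cdot z}$. So the other two bounds in \eqref{eq:convex} follow from
\eqref{eq:BL} and the symmetry of $Q$. Applying \eqref{eq:BL} twice gives
$\Var_Q|Az|^2\le4\chi_+^2\|AA^\top\|_F^2$. Finally,
$\E\|AA^\top\|_F^2\le k\alpha^2+\theta^2\le2(k\alpha)^2/r$.
\end{proof}

Lemma~\ref{lem:cover} with $\varrho=\pk$, together with \eqref{eq:llr} and
\eqref{eq:field}, gives a first upper bound.

\begin{corollary}\label{cor:HS}
If $k\alpha\to\infty$ and $\log K\ge(1+\delta)\chi k\alpha/2$ for a fixed
$\delta>0$, then $d_K(\mu_N^{(k)})\to0$ in $\P_\xi$-probability.
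\end{corollary}

Next we use that $F_n$ is independent of $a_1,\dots,a_n$. Put
$\Delta_n(h)=F_n(h)-\frac\chi2|h|^2$.

\begin{lemma}\label{lem:cavity}
Let $1\le n=o(N)$ and $\epsilon_N\to0$. Fix $(a_j)_{j>n}$ with
$\|\Sigma_n-\Id\|\le\epsilon_N$. Let $\E'$ and $\Var'$ refer to $a_1,\dots,a_n$, and
let $h=a_1+\dots+a_n$. Then, uniformly in the fixed vectors:
\begin{itemize}
\item[(a)] $\log\E'e^{2F_n(h)}-2\E'F_n(h)\le Cn^2M/N^2$;
\item[(b)] if $n\alpha^2\to0$, then $\Var'\Delta_n(h)=o(n^2M/N^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:BL}, $0\preceq\nabla^2F_n\preceq(\chi+C\epsilon_N)\Id$. In particular
$|\nabla F_n(x)|\le C|x|$.

(a) We follow Bobkov and G\"otze \cite{BG}. Let $f$ be a smooth convex function of
independent uniform signs. The logarithmic Sobolev inequality on the cube reads
$\operatorname{Ent}(g^2)\le\sum_i\E(g(x)-g(x^i))_+^2$, where $x^i$ is $x$ with the
$i$th sign reversed. By convexity it gives
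$\operatorname{Ent}(e^{tf})\le t^2\E[|\nabla f|^2e^{tf}]$ for $t>0$. With
$\Lambda=\log\E e^{2|\nabla f|^2}$, the entropy inequality gives
$2\E[|\nabla f|^2e^{tf}]\le\operatorname{Ent}(e^{tf})+\Lambda\E e^{tf}$. Hence, for
$0<t\le1$,
\[
\frac d{dt}\Big(\frac1t\log\E e^{tf}\Big)
=\frac{\operatorname{Ent}(e^{tf})}{t^2\E e^{tf}}\le\Lambda,
\qquad\text{and so}\qquad \log\E e^f-\E f\le\Lambda .
\]
Apply this to $f=2F_n(h)$ as a function of the $nM$ entries of $\xi_1,\dots,\xi_n$.
Then $|\nabla f|^2\le C(n/N)|h|^2$. The coordinates of $h$ are independent and
subgaussian with variance proxy $n/N$. Thus
$\Lambda\le-\frac M2\log(1-Cn^2/N^2)$, which proves (a).

(b) Under the tilt of $Q_n$ by $e^{x\cdot z}$, the second moment of $a_j\cdot z$ is
at most $C\alpha(1+|x|^2)$. Since
\[
\nabla^2V_n(z)=\beta^{-1}\Id-\Sigma_n+\sum_{j>n}\tanh^2(a_j\cdot z)\,a_ja_j^\top,
\]
the two covariance bounds in \eqref{eq:BL} yield
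\[
\zeta(h):=\sup_{|x|\le|h|+2}\|\nabla^2\Delta_n(x)\|
\le C\min\big(1,\ \epsilon_N+\alpha+\alpha|h|^2\big).
\]
Reversing one sign moves $h$ by $2/\sqrt N$ along a coordinate axis. The Poincar\'e
inequality on the cube, Taylor's formula and $|\nabla\Delta_n(h)|\le\zeta(h)|h|$ give
\[
\Var'\Delta_n(h)\le2\,\E'\Big[\zeta(h)^2\Big(\frac nN|h|^2+\frac{nM}{N^2}\Big)\Big].
\]
We have $\E'\zeta(h)^4\to0$, because $\E'[\alpha|h|^2]=n\alpha^2\to0$. Also
$\E'|h|^4\le3(n\alpha)^2$. The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{corollary}\label{cor:cavity}
\textup{(a)} If $k=o(N)$, then $\log\E_{\pk}L^2=O_P(\theta^2)$.

\textup{(b)} If $M\to\infty$, then
\[
\sum_{i,j\le k,\ i\ne j}\big(\E_{\mu_N}[\sigma_i\sigma_j]-\chi\,a_i\cdot a_j\big)^2
=o_P(\theta^2).
\]
\end{corollary}

\begin{proof}
(a) By \eqref{eq:cov}, Lemma~\ref{lem:cavity} applies with $n=k$ and a suitable
$\epsilon_N$, with high probability. For fixed $\sigma$, the vector $A^\top\sigma$
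has the law of $h$. So \eqref{eq:L} and Jensen's inequality give
$\E'\log\E_{\pk}L^2\le\log\E'e^{2F_k(h)}-2\E'F_k(h)\le C\theta^2$. As
$\log\E_{\pk}L^2\ge0$, Markov's inequality applies.

(b) Since $F_2$ is even,
\[
\E_{\mu_N}[\sigma_1\sigma_2]
=\tanh\Big(\chi\,a_1\cdot a_2+\tfrac12\big(\Delta_2(a_1+a_2)-\Delta_2(a_1-a_2)\big)\Big).
\]
The event $\mathcal E$ is contained in
$\{\|\Sigma_2-\Id\|\le C\sqrt\alpha+2\alpha\}$, which does not depend on $a_1,a_2$.
On the latter event the two values of $\Delta_2$ have the same $\E'$-mean, and
variance $o(M/N^2)$ by Lemma~\ref{lem:cavity}(b). Moreover $\tanh$ is $1$-Lipschitz,
$|\tanh x-x|\le|x|^3$ and $\E(a_1\cdot a_2)^6\le15(M/N^2)^3$. Hence the term $(1,2)$
of the sum, multiplied by $\mathbf 1_{\mathcal E}$, has expectation $o(M/N^2)$. By
exchangeability all terms have this same expectation.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

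In this section and the next, $\beta\in(0,1)$ and $\theta\to\infty$. In particular
$k,M\to\infty$. By passing to subsequences we may assume that $\kappa$ converges,
that $k/M\to\gamma\in[0,\infty]$, and that either $k\ge M$ for all $N$ or $k<M$ for
all $N$. Define
\[
D_N=\frac{\chi k}{2N}\Big(M-\big(\sqrt M-\sqrt k\big)_+^2\Big).
\]
Then $I_N\asymp D_N\asymp\theta\sqrt r$, and $I_N\sim D_N$ if $\kappa\to0$. In
particular $\sqrt r=o(I_N)$.

\begin{lemma}\label{lem:W}
Let $B=B(\xi)$ be symmetric with zero diagonal. Suppose that $\|B\|\le C$ and
$\|B\|_F^2\le Cr$ with high probability. Then
\[
W_B(\sigma)=\frac\chi2\tr(BAA^\top)+o_P(D_N).
\]
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:cavity}(b) and Cauchy--Schwarz, the Gibbs mean of $W_B$ is
$\frac\chi2\tr(BAA^\top)+o_P(\theta\sqrt r)$. Let $m(z)=\tanh(Az)$, taken
coordinatewise. The gradient of $\frac12m(z)^\top Bm(z)$ has norm at most
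$\|A\|\,|Bm(z)|$, and $\|A\|^2\le\|\Sigma_0\|\le2$ on $\mathcal E$. We condition on
$z$ and use \eqref{eq:Wprod}, \eqref{eq:BL} and \eqref{eq:convex}. With high
probability,
\[
\Var_{\mu_N}W_B\le\tfrac12\|B\|_F^2+(1+2\chi_+)\,\E_Q|Bm(z)|^2
\le C(r+k\alpha)=o(D_N^2).\qedhere
\]
\end{proof}

If $k/M\to\infty$, we use the matrix
\[
B_0=\frac{AA^\top-\alpha\,\Id}{\|A\|^2}.
\]
It has zero diagonal, and $\|B_0\|\le1$. By \eqref{eq:cov} we have
$\|A^\top A-\kappa\,\Id\|=o_P(\kappa)$, and so
$\|AA^\top-\alpha\,\Id\|_F^2=\|A^\top A\|_F^2-k\alpha^2=(1+o_P(1))\kappa^2M$.
Therefore
\begin{equation}\label{eq:B0}
\frac{\|A\|^2}\kappa\to1,\qquad \frac{\|B_0\|_F^2}M\to1,\qquad
\frac{\tr(B_0AA^\top)}{\kappa M}\to1\qquad\text{in probability.}
\end{equation}
This proves the case $\gamma=\infty$ of the next lemma. For $\gamma<\infty$ one has
to use the bottom of the spectrum of $AA^\top$; see Appendix~\ref{app}.

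\begin{lemma}\label{lem:B}
For every $\delta_1\in(0,1)$ there are a constant $C$ and symmetric matrices
$B=B(\xi)\preceq\Id$ with zero diagonal such that, with high probability,
\[
\|B\|\le C,\qquad\|B\|_F^2\le Cr,\qquad\frac\chi2\tr(BAA^\top)\ge(1-\delta_1)D_N .
\]
\end{lemma}

We also need the typical size of the likelihood ratio under the Gibbs measure.

\begin{lemma}\label{lem:logL}
We have $\log L(\sigma)=D_N-I_N+o_P(I_N)$.
\end{lemma}

\begin{proof}
Suppose first that $\kappa\to0$. Then $D_N-I_N=o(I_N)$, and
$\theta^2/I_N\asymp\theta/\sqrt r=\max(\kappa,\sqrt{\kappa\alpha})\to0$. The upper
bound follows from $\mu_N^{(k)}(\log L>\ell)\le e^{-\ell}\E_{\pk}L^2$ and
Corollary~\ref{cor:cavity}(a). The lower bound follows from \eqref{eq:change} with
$\varrho=\pk$.

Now let $\lim\kappa>0$, so that $\gamma=\infty$ and $D_N=\chi\kappa M/2$. Put
$b=\chi/(1+\chi\kappa)$ and $h=A^\top\sigma$. By Lemma~\ref{lem:W} and
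\eqref{eq:B0},
\[
|h|^2=k\alpha+2\|A\|^2W_{B_0}=\kappa M(1+\chi\kappa)+o_P(M),
\qquad\text{so}\qquad \frac b2|h|^2=D_N+o_P(M).
\]
Next,
$\beta^{-1}\Id-\Sigma_k=\beta^{-1}\Id-\Sigma_0+A^\top A=b^{-1}\Id+o_P(1)$ in operator
norm. By \eqref{eq:BL} and $\log\cosh x\le x^2/2$, this gives
\[
F_k(h)\le\tfrac12(b+o_P(1))|h|^2,\qquad
\log\mathcal Z_k\le\frac M2\log(2\pi b)+o_P(M).
\]
With $g\sim\mathcal N(0,\chi\Id)$, Jensen's inequality and $\tr\Sigma_0=M$ give
\[
\log\mathcal Z_0-\frac M2\log(2\pi\chi)
\ge\E_g\Big[\sum_{j\le N}\log\cosh(a_j\cdot g)-\frac{|g|^2}2\Big]
\ge-\frac{\chi^2\alpha M}4 .
\]
Since $\frac M2\log(\chi/b)=I_N$, the upper bound follows from \eqref{eq:L}.

For the lower bound, apply \eqref{eq:change} with $\varrho$ proportional to
$e^{b|h|^2/2}\pk$. With $g$ now standard Gaussian, its normalizing constant is
\[
\E_g\prod_{i\le k}\cosh(\sqrt b\,a_i\cdot g)\le\det(\Id-bA^\top A)^{-1/2}
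=e^{I_N+o_P(M)},
\]
because $1-b\kappa=(1+\chi\kappa)^{-1}$. Hence
$\log L\ge\frac b2|h|^2-I_N-o_P(M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\delta_1\in(0,1/5)$ with $5\delta_1D_N\le\delta I_N$ for all large $N$, and
take $B$ from Lemma~\ref{lem:B}. We apply Lemma~\ref{lem:converse} with $u=\sqrt R$
and
\[
S=\{W_B>(1-2\delta_1)D_N\},\qquad\frac{R^2}2=(1-3\delta_1)D_N,\qquad
\ell=(1+\delta_1)D_N-I_N .
\]
By Lemmas~\ref{lem:W} and~\ref{lem:logL}, $\mu_N^{(k)}(S)\to1$ and
$\mu_N^{(k)}(\log L>\ell)\to0$ in probability. For $P\in\mathcal P_R$,
\eqref{eq:Wprod} and $B\preceq\Id$ give, with high probability,
\[
\E_PW_B\le(1-3\delta_1)D_N,\qquad \Var_PW_B\le C(D_N+r)=o(D_N^2).
\]
So $\sup_{P\in\mathcal P_R}P(S)\to0$ in probability. Finally,
$\log K+\ell-(R-u)^2/2\le-(\delta_1-o(1))D_N\to-\infty$.
\end{proof}

\section{Optimal mixtures --- Proof of Theorem~\ref{thm:upper}}

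\subsection{The case $\gamma\ge1$}
Here $D_N\sim\chi k\alpha/2$. By \eqref{eq:llr}, \eqref{eq:field} and
Lemma~\ref{lem:logL},
\[
\log\frac{P_{Az}(\sigma)}{\mu_N^{(k)}(\sigma)}
=\log\frac{P_{Az}(\sigma)}{\pk(\sigma)}-\log L(\sigma)\le I_N+o_P(I_N).
\]
Lemma~\ref{lem:cover} with $\varrho=\mu_N^{(k)}$, $t=(1+\delta/2)I_N$ and
$u=\delta I_N/6$ proves the claim.

\subsection{The case $\gamma<1$}
Put $\eta=\sqrt\alpha\log N$. Assumption \eqref{eq:extra} says that
$\eta=o(\sqrt{k/M})$. Hence
\begin{equation}\label{eq:eta}
\eta\to0,\qquad\eta\,k\alpha=o(I_N).
\end{equation}
The next lemma extracts an isotropic Gaussian part from the field $Az$.

\begin{lemma}\label{lem:split}
There are deterministic $\tau=\tau_N\in(0,1)$ with
$\tau k=\chi k\alpha-2I_N+o(I_N)$ for which the following holds. Given $\xi$, one can
construct $(y',\sigma',g)$ such that $\sigma'$ has conditional law $P_{y'}$ given
$y'$, the vector $g\sim\mathcal N(0,\Id_k)$ is independent of $(y',\sigma')$, and the
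total variation distance between the laws of
\[
(y'+\tau\sigma'+\sqrt\tau\,g,\ \sigma')\qquad\text{and}\qquad(Az,\sigma)
\]
tends to zero in $\P_\xi$-probability.
\end{lemma}

\begin{proof}
We work on $\mathcal E$. Set
\[
v=\frac{\log N}{\sqrt\alpha},\qquad p=30\alpha,\qquad b_0=4\sqrt{v\log N},\qquad
x_0=\frac{b_0}{2v}=2\alpha^{1/4}.
\]
Write $x_j=a_j\cdot z$ and $X(z)=\max_j|x_j|$. The bound on $F_0$ in
\eqref{eq:convex} gives
\begin{equation}\label{eq:max}
Q(X>x_0/2)\le2N\exp\Big(-\frac{\log N}{2\chi_+\eta}\Big)\longrightarrow0 .
\end{equation}

\medskip
\noindent\textit{Step 1: Sparse observations.}
Conditioning on Gaussian observations is a standard way of decomposing a measure
\cite{El,EAM}. We combine it with the classical splitting of a density into a
minorant and a remainder, so that most observations can be discarded.

Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and let
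$f(b)=\frac12(\varphi_{v-1}(b-1)+\varphi_{v-1}(b+1))$. Then
\begin{align*}
\log\frac{f(b)}{\varphi_v(b)}
&=\frac12\log\frac v{v-1}-\frac1{2(v-1)}-\frac{b^2}{2v(v-1)}+\log\cosh\frac b{v-1}\\
&\ge-\frac1{4(v-1)^2}-\frac{b^4}{12(v-1)^4}.
\end{align*}
For $|b|\le b_0$ the right-hand side is at least $-(64/3+o(1))\alpha\ge-p$. Thus
$f\ge(1-p)\varphi_v$ on $[-b_0,b_0]$.

Given $(z,\sigma)$, draw $b_j$ independently for $j>k$ from the probability density
\[
b\longmapsto f(b)\,\frac{\exp\big(bx_j-(v-1)x_j^2/2\big)}{\cosh x_j},
\]
and independently discard $b_j$ with probability
$(1-p)\mathbf 1\{|b_j|\le b_0\}\varphi_v(b_j)/f(b_j)$. Let $J$ be the set of retained
indices, and let $Y=(J,(b_j)_{j\in J})$. Integrating over $b_j$ gives
\begin{equation}\label{eq:erase}
\P(j\notin J\mid\xi,z,\sigma)=(1-p)\frac{e^{x_j^2/2}}{\cosh x_j}\,\omega(x_j),
\qquad\omega(x):=\int_{-b_0}^{b_0}\varphi_v(b-vx)\,db .
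\end{equation}
We have $0<\omega\le1$, and $\omega(x)\ge1-2N^{-2}$ for $|x|\le x_0$.

In Bayes' formula all the factors $\cosh x_j$ with $j>k$ cancel. So the conditional
law $\Pi_Y$ of $(z,\sigma)$ given $Y$ is proportional to
\begin{equation}\label{eq:post}
\Omega(z)\exp\Big(-\frac12z^\top H_Jz+z\cdot\sum_{j\in J}b_ja_j+\sigma\cdot Az\Big)dz,
\end{equation}
where
\[
H_J=\beta^{-1}\Id-\Sigma_k+v\sum_{j\in J}a_ja_j^\top,\qquad
\Omega(z)=\prod_{j>k,\ j\notin J}\omega(x_j).
\]
Let $\widehat\Pi_Y$ be the probability measure obtained by omitting $\Omega$ from
\eqref{eq:post}.

\medskip
\noindent\textit{Step 2: The factor $\Omega$ is negligible.}
Let $u_1,u_2,u_3$ be the $\widehat\Pi_Y$-probabilities of $\{X\le x_0/2\}$,
$\{x_0/2<X\le x_0\}$ and $\{X>x_0\}$. On the first two sets $1-2/N\le\Omega\le1$.
By \eqref{eq:max}, $\Pi_Y(X>x_0/2)=o_P(1)$. Hence $u_2/u_1=o_P(1)$.

The $z$-marginal of $\widehat\Pi_Y$ has a potential whose Hessian is at least
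$H_J-A^\top A\succeq\beta^{-1}\Id-\Sigma_0\succeq\chi_+^{-1}\Id$. Apply
\eqref{eq:BL} to the $\sqrt\alpha$-Lipschitz function $\min(\max(X,x_0/2),x_0)$. Its
gradient vanishes almost everywhere outside the second set, and so
\[
u_1u_3\,(x_0/2)^2\le\chi_+\alpha\,u_2 .
\]
Thus $u_3\le\chi_+\sqrt\alpha\,u_2/u_1=o_P(1)$. Both $\Pi_Y$ and $\widehat\Pi_Y$
dominate the measure $\Omega\,\widehat\Pi_Y$. Therefore
\begin{equation}\label{eq:close}
\TV(\Pi_Y,\widehat\Pi_Y)\le1-\int\Omega\,d\widehat\Pi_Y\le u_3+\frac2N=o_P(1).
\end{equation}

\medskip
\noindent\textit{Step 3: The observations hardly change the covariance.}
Given $\xi$ and $z$ with $X(z)\le x_0$, the events $\{j\in J\}$ are independent. By
\eqref{eq:erase} each has probability at most $p+2N^{-2}\le2p$. So $J$ is
stochastically dominated by a set $J'$ which is independent of $\xi$ and contains
each index independently with probability $2p$. With high probability $|J'|\le120M$,
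and then \eqref{eq:cov} gives $\|\sum_{j\in J'}a_ja_j^\top\|\le C\alpha$. This norm
is increasing in the index set, so the same bound holds for $J$ with high
probability.

Since $k<M$, \eqref{eq:cov} also gives $\|A\|^2\le C\alpha$, and hence
$\|\Sigma_k-\Id\|\le C\sqrt\alpha$. As $v\alpha=\eta$, we conclude that
$H_J^{-1}\succeq\chi(1-C\eta)\Id$ with high probability.

By \cite[Theorem I.1.1]{FS}, if $k\to\infty$ and $\limsup k/M<1$, the least
eigenvalue of the Gram matrix of $k$ independent uniform vectors in $\{-1,+1\}^M$ is
$(\sqrt M-\sqrt k)^2+O_P(\sqrt M\,k^{-1/6})$. Consequently, with high probability,
\begin{equation}\label{eq:good}
AH_J^{-1}A^\top\succeq\tau\,\Id,\qquad
\tau:=\chi(1-C\eta)\frac{(\sqrt M-\sqrt k)^2-\sqrt M}N .
\end{equation}
By \eqref{eq:eta} and $\theta=o(I_N)$, we have $\tau k=\chi k\alpha-2I_N+o(I_N)$.

\medskip
\noindent\textit{Step 4: Removing the isotropic part.}
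This step is the diagonal shift of an Ising interaction used in \cite{BB}. Under
$\widehat\Pi_Y$, the law of $(Az,\sigma)$ is proportional to
$e^{\sigma\cdot y}\,\mathcal N(\bar y,AH_J^{-1}A^\top)(dy)$ for some
$\bar y=\bar y(Y)$. If \eqref{eq:good} holds, this is the law of $(y'+y'',\sigma')$
under the probability measure proportional to
\[
e^{\sigma'\cdot(y'+y'')}\,\mathcal N(\bar y,AH_J^{-1}A^\top-\tau\Id)(dy')\,
\mathcal N(0,\tau\Id)(dy'').
\]
Integration over $y''$ produces the factor $e^{\tau k/2}$, which does not depend on
$\sigma'$. So $\sigma'$ has conditional law $P_{y'}$ given $y'$. Moreover
$y''=\tau\sigma'+\sqrt\tau g$, where $g$ is standard Gaussian and independent of
$(y',\sigma')$.

Now draw $Y$ from its law and then perform this construction. If $\mathcal E$ or
\eqref{eq:good} fails, take $y'=0$ and draw $\sigma'\sim\pk$ and $g$ independently.
The conditional laws of $\sigma'$ given $y'$, and of $g$ given $(y',\sigma')$, do not
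depend on $Y$. So they are preserved by averaging over $Y$. The claim follows from
\eqref{eq:close}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $\gamma<1$]
Let $y=y'+\tau\sigma'+\sqrt\tau g$. By Lemma~\ref{lem:split}, \eqref{eq:field} and
\eqref{eq:eta}, we have $|y|^2\le\chi k\alpha+o_P(I_N)$. Given $y'$, the variable
$y'\cdot\sigma'$ has nonnegative mean and variance at most $|y'|^2$. Expanding the
square therefore gives
\[
|y|^2\ge|y'|^2+\tau k-O_P(1)\big(|y'|+\sqrt k\big).
\]
Since $\sqrt k=o(I_N)$, it follows that $|y'|^2\le2I_N+o_P(I_N)$. By \eqref{eq:llr},
\[
\log\frac{P_{y'}(\sigma')}{\pk(\sigma')}\le I_N+o_P(I_N).
\]
Lemma~\ref{lem:cover} with $\varrho=\pk$ shows that the law of $\sigma'$ is within
$o_P(1)$ of a mixture of $K$ product measures. By Lemma~\ref{lem:split} it is also
within $o_P(1)$ of $\mu_N^{(k)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}

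Here $\kappa\to0$, $k/M\to\infty$, $k\alpha\sim c\sqrt M$ and $k\alpha^2\to0$. In
particular \eqref{eq:B0} holds. Put $T=W_{B_0}/\sqrt{M/2}$ and $b=\chi c/\sqrt2$.

Lemma~\ref{lem:cavity}(b) with $n=k$ shows that
$\Var_{\pk}\Delta_k(A^\top\sigma)\to0$ in $\P_\xi$-probability.
Corollary~\ref{cor:cavity}(a) shows that $\E_{\pk}L^2=O_P(1)$. After discarding
disorder events of arbitrarily small probability, these two statements and
\eqref{eq:B0} hold with deterministic bounds. We may therefore argue along an
arbitrary sequence of the remaining realizations.

\begin{lemma}\label{lem:clt}
For any sequence of product measures $P$ whose means satisfy $|m|^2=O(\sqrt M)$, the
law of $T-\E_PT$ under $P$ converges to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
By de Jong's theorem \cite{dJ}, a quadratic form in independent uniform signs with
zero diagonal is asymptotically normal if $\|B\|/\|B\|_F\to0$. Together with
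\eqref{eq:B0} this settles the case $P=\pk$.

In general let $\bar\sigma=\sigma-m$, so that
$W_{B_0}(\sigma)-\E_PW_{B_0}=m^\top B_0\bar\sigma+W_{B_0}(\bar\sigma)$. The linear
term has variance at most $|m|^2=o(M)$. Couple $\sigma_i$ with a uniform sign
$\epsilon_i$, independently over $i$, so that they differ with probability
$|m_i|/2$. Then $\E(\bar\sigma_i-\epsilon_i)^2\le2|m_i|$. By orthogonality,
\[
\E\big(W_{B_0}(\bar\sigma)-W_{B_0}(\epsilon)\big)^2\le4\sum_i|m_i|(B_0^2)_{ii}
\le\frac{CM|m|}{\sqrt k}=o(M),
\]
where we used $(B_0^2)_{ii}\le\alpha/\|A\|^2\le CM/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
We have
$\frac\chi2|A^\top\sigma|^2=\frac\chi2k\alpha+\chi\|A\|^2\sqrt{M/2}\;T$, and the
coefficient of $T$ tends to $b$. By \eqref{eq:L}, there are numbers $c_N$ such that
$\log L-bT-c_N\to0$ in $\pk$-probability. Under $\pk$, the densities $L$ are
uniformly integrable with mean one, and $T$ is asymptotically standard normal. This
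forces $c_N\to-b^2/2$.

Two consequences follow from uniform integrability. First, $T$ converges in law to
$\mathcal N(b,1)$ under $\mu_N^{(k)}$. Second, let $\nu'$ be the marginal at an
inverse temperature $\beta'\in[0,\beta)$, with the same patterns and with
corresponding constants $\chi'$ and $b'$. The same expansion holds for its density
(trivially so if $\beta'=0$), and hence
\begin{equation}\label{eq:twotemp}
\TV\big(\mu_N^{(k)},\nu'\big)\longrightarrow
\TV\big(\mathcal N(b,1),\mathcal N(b',1)\big)=2\Phi\Big(\frac{b-b'}2\Big)-1 .
\end{equation}

\medskip
\noindent\textit{Upper bound.}
If $s=0$, use \eqref{eq:twotemp} with $\nu'=\pk$. If $2s>\chi c$, use
Corollary~\ref{cor:HS}. Otherwise choose $\beta'>0$ with $\chi'c<2s$. Then
$d_K(\nu')\to0$ in probability by Corollary~\ref{cor:HS}. Apply \eqref{eq:twotemp}
and let $\chi'c\uparrow2s$, that is, $b'\uparrow\sqrt2s$.

\medskip
\noindent\textit{Lower bound.}
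We may assume that $2s<\chi c$. Let $s<s'<\chi c/2$ and $b'=\sqrt2s'$. Apply
Lemma~\ref{lem:converse} with
\[
S=\Big\{T>\frac{b+b'}2\Big\},\qquad\frac{R^2}2=s'\sqrt M,\qquad u=\sqrt R,\qquad
\ell=M^{1/4}.
\]
Its last three terms tend to zero, since $s'>s$ and
$\mu_N^{(k)}(\log L>\ell)\le e^{-\ell}\E_{\pk}L^2$. We have
$\mu_N^{(k)}(S)\to\Phi((b-b')/2)$. Every $P\in\mathcal P_R$ satisfies $\E_PT\le b'$,
so Lemma~\ref{lem:clt} gives
$\limsup_N\sup_{P\in\mathcal P_R}P(S)\le1-\Phi((b-b')/2)$. Letting $s'\downarrow s$
completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}

Let $\beta=1$. Put $w=\alpha^{-1/2}$ and $\Gamma=\kappa w=k/\sqrt{MN}\ge1$. Since
$k/M\ge w\to\infty$, \eqref{eq:cov} provides $C_0=C_0(\delta)$ such that, with
probability at least $1-\delta$,
\begin{equation}\label{eq:critevent}
\|\Sigma_0-\Id\|\le C_0\sqrt\alpha,\qquad
\frac\kappa2\,\Id\preceq A^\top A\preceq2\kappa\,\Id .
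\end{equation}
We fix such a realization. Constants may depend on $C_0$. Let
$\psi(x)=x^2/2-\log\cosh x$ and $\Psi(z)=\sum_{j\le N}\psi(a_j\cdot z)$. We only need
the following rough description of $Q$. Much finer results at $\beta=1$ are due to
Talagrand \cite{Ta}.

\begin{lemma}\label{lem:crit}
The density of $Q$ is at most $e^{CM}w^{-M/2}$. Moreover, $\E_Q\Psi\le CM$ and
$\E_Q|z|^2\le CwM$.
\end{lemma}

\begin{proof}
We have $V_0(z)=\frac12z^\top(\Id-\Sigma_0)z+\Psi(z)$. The function
$t\mapsto\psi(\sqrt t)$ is convex, since its derivative
$\frac12(1-\tanh(\sqrt t)/\sqrt t)$ is increasing. By Jensen's inequality and
\eqref{eq:critevent},
\[
\Psi(z)\ge N\psi\Big(\sqrt{z^\top\Sigma_0z/N}\Big)
\ge\frac1C\min\Big(\frac{|z|^4}N,|z|^2\Big)\ge(C_0+2)\sqrt\alpha\,|z|^2-CM .
\]
Hence $V_0\ge\frac12\Psi+|z|^2/w-CM$.

Let $g\sim\mathcal N(0,w\Id)$. Since $\tr\Sigma_0=M$ and $\psi(x)\le x^4/12$, we have
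$\E V_0(g)\le Nw^2\alpha^2/4=M/4$. Jensen's inequality gives
$\mathcal Z_0\ge(2\pi ew)^{M/2}e^{-M/4}\ge w^{M/2}$. So the density of $Q$ is at most
\[
e^{CM}w^{-M/2}\exp\big(-\tfrac12\Psi(z)-|z|^2/w\big).
\]
It follows that $\E_Q\exp(\frac12\Psi+|z|^2/(2w))\le e^{CM}$. Another application of
Jensen's inequality gives the two moment bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $u\ge1$. The constants $C$ below do not depend on $u$.

\medskip
\noindent\textit{Lower bound.}
Let $h=A^\top\sigma$. Every product measure $P$ satisfies
$\E_P|h-\E_Ph|^2\le k\alpha=\kappa M$. Given a mixture of $K$ of them, let $U$ be the
event that $h$ is within distance $u\sqrt{\kappa M}$ of one of the $K$ points
$\E_Ph$. The mixture gives $U$ mass at least $1-u^{-2}$.

Since $0\le\psi''\le1$ and $\psi(0)=\psi'(0)=0$, we have
$(x-\tanh x)^2=\psi'(x)^2\le2\psi(x)$. Conditioning on $z$, we obtain
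\[
\E|h-A^\top Az|^2\le\kappa M+2\|A\|^2\,\E_Q\Psi\le C\kappa M .
\]
For each $x$, the set $\{z:|A^\top Az-x|\le2u\sqrt{\kappa M}\}$ lies in a ball of
radius $4u\sqrt{M/\kappa}$, whose volume is at most $(Cu^2/\kappa)^{M/2}$. By
Lemma~\ref{lem:crit},
\[
\mu_N^{(k)}(U)\le Cu^{-2}+K\big(Cu^2/\Gamma\big)^{M/2}.
\]
Thus $d_K(\mu_N^{(k)})\ge1-Cu^{-2}-K(Cu^2/\Gamma)^{M/2}$. Choosing $u$ with
$Cu^{-2}\le(1-\varepsilon)/2$ proves the lower bound.

\medskip
\noindent\textit{Upper bound.}
The ball $\{|z|\le u\sqrt{wM}\}$ has $Q$-measure at least $1-Cu^{-2}$. It has a
$\sqrt{M/\kappa}$-net $\mathcal S$ with
$|\mathcal S|\le(1+2u\sqrt\Gamma)^M\le(3u)^M\Gamma^{M/2}$. Let $\varrho$ be the
uniform mixture of the measures $P_{Az'}$, $z'\in\mathcal S$. If $z$ is in the ball
and $z'$ is a nearest point of the net, then $|A(z-z')|^2\le2M$ and
$\varrho\ge P_{Az'}/|\mathcal S|$. By \eqref{eq:llr} and Chebyshev's inequality,
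\[
\P\Big(\log\frac{P_{Az}(\sigma)}{\varrho(\sigma)}>\log|\mathcal S|+(1+u)M
\ \Big|\ \xi\Big)\le Cu^{-2}.
\]
Choose $u$ with $Cu^{-2}+2e^{-u}\le\varepsilon$ and apply Lemma~\ref{lem:cover}.
\end{proof}

\appendix
\section{The test matrix when $k=O(M)$}\label{app}

We prove Lemma~\ref{lem:B} for $\gamma<\infty$. Let $\Xi=\sqrt NA$ and
\[
G=\frac{\Xi\Xi^\top-M\,\Id}{\sqrt{kM}} .
\]
This matrix has zero diagonal. By \eqref{eq:cov}, applied to $\Xi^\top$, we have
$\|G\|\le C$ and $\|\Xi\|^2\le CM$ with high probability.

The empirical spectral distribution of $G$ converges weakly in probability to a
deterministic law $\rho_\gamma$. For $\gamma=0$ this is the semicircle law on
$[-2,2]$ \cite{BY}. For $\gamma>0$ it is the image under
$x\mapsto(x-1)/\sqrt\gamma$ of the Marchenko--Pastur law with ratio $\gamma$
\cite{MP}, whose support has least point $(1-\sqrt\gamma)_+^2$. So the least point of
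the support of $\rho_\gamma$ is $-e_\gamma$, where $e_\gamma=2-\sqrt\gamma$ for
$\gamma\le1$ and $e_\gamma=1/\sqrt\gamma$ for $\gamma\ge1$. In both cases
\begin{equation}\label{eq:Dedge}
D_N\sim\frac\chi2\,\frac{\sqrt{kM}}N\,k\,e_\gamma .
\end{equation}

\begin{lemma}\label{lem:diag}
If $f$ is continuous with compact support, then $f(G)_{11}\to\int f\,d\rho_\gamma$ in
probability.
\end{lemma}

\begin{proof}
This is the usual Schur complement argument. Let $\zeta\in\mathbb C\setminus\R$. Let
$\Xi'$ be $\Xi$ without its first row, and let $G'$ be $G$ without its first row and
column. Then
\[
\big((G-\zeta)^{-1}\big)_{11}=-\frac1{\zeta+\xi_1^\top H\xi_1},\qquad
H=\frac{(\Xi')^\top(G'-\zeta)^{-1}\Xi'}{kM}.
\]
The matrix $H$ is independent of $\xi_1$, has rank at most $k$, and has norm
$O_P(1/k)$. So $\xi_1^\top H\xi_1$ has conditional variance $O_P(1/k)$. Its
conditional mean
\[
\tr H=\frac1k\tr\Big((G'-\zeta)^{-1}\big(\Id+\sqrt{k/M}\,G'\big)\Big)
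\]
converges in probability to a constant, because $G'$ also has limiting spectral
distribution $\rho_\gamma$. Hence the bounded variable $((G-\zeta)^{-1})_{11}$
converges in probability to a constant. By exchangeability its mean is
$\E\,k^{-1}\tr(G-\zeta)^{-1}$, so this constant is
$\int(x-\zeta)^{-1}\rho_\gamma(dx)$. Finally, linear combinations of the functions
$(x-\zeta)^{-1}$ are dense in $C_0(\R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B} for $\gamma<\infty$]
Choose a continuous $f\ge0$, supported in a small neighbourhood of $-e_\gamma$, with
\[
\int f\,d\rho_\gamma=1,\qquad
\int xf(x)\,\rho_\gamma(dx)\le-(1-\delta_1/2)e_\gamma .
\]
Let $S$ be the diagonal matrix with entries $\max(1,f(G)_{ii})^{-1/2}$, and let
$X=Sf(G)S$. Then $X\succeq0$, $X_{ii}\le1$ and $\|X\|\le\sup f$. Let
$\operatorname{diag}(X)$ be the diagonal part of $X$, and define
\[
B=\operatorname{diag}(X)-X .
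\]
This matrix has zero diagonal and satisfies $B\preceq\Id$, $\|B\|\le C$ and
$\|B\|_F^2\le Ck\le Cr$.

By Lemma~\ref{lem:diag}, exchangeability and bounded convergence,
$\|S-\Id\|_F^2=o_P(k)$. Since $G$ has zero diagonal,
\[
\tr(BG)=-\tr(XG)=-\tr\big(f(G)G\big)+o_P(k)\ge(1-\delta_1/2)e_\gamma k+o_P(k).
\]
As $\tr(BAA^\top)=N^{-1}\sqrt{kM}\,\tr(BG)$, the claim follows from
\eqref{eq:Dedge}.
\end{proof}

\end{document}
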